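# Max-Min Fair Packing in Poly-Logarithmic Smoothed Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast distributed algorithms for fair packing approximate an objective value. We study the stronger requirement that *every agent* obtain its own fair rate, for max-min fairness in networks. Known convergence bounds for this problem can be linear in the number of links.

We show that a small amount of noise in the capacities reduces the convergence time to a poly-logarithm, on every topology. Suppose that each agent uses at most $L$ links and that the capacities carry independent noise of relative size $\sigma$. Then a classical stateless update rule brings all rates within $1\pm\varepsilon$ of the max-min fair rates in $\tilde O(L^2/\sigma)+O(\ln(1/\varepsilon))$ rounds, with high probability. The bound holds from any initial state, under arbitrary asynchrony, and for any number of agents per link. Every distributed algorithm needs $\tilde\Omega(L/\sigma)$ rounds. Without noise, linearly many rounds are needed, and even a polynomial-factor approximation is P-hard.

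We also determine how large $\alpha$ must be for $\alpha$-fair allocations to approximate the max-min fair one. The threshold is exponential in the number of agents, which corrects a logarithmic bound stated in earlier work.

## 1 Introduction

Max-min fairness is among the oldest criteria for sharing a network [4, 13]. There are $n$ agents and $m$ links. Agent $j$ sends at rate $x_j$ through a fixed set of links, and link $i$ has capacity $c_i$. The max-min fair vector $z$ makes the smallest rate as large as possible, then the second smallest, and so on. It is the limit of the $\alpha$-fair allocations as $\alpha\to\infty$ [16].

For fixed $\alpha$, Marašević, Stein, and Zussman [15] gave a stateless distributed algorithm that approximates the $\alpha$-fair objective in poly-logarithmically many rounds. They pointed out that the known algorithms for max-min fairness are not this fast. To connect the two problems, they stated that a logarithmic value of $\alpha$ already puts every coordinate of the $\alpha$-fair vector close to $z$.

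We show that this statement is false, and that no algorithm can approximate $z$ quickly on all inputs. The hard inputs, however, need finely tuned capacities. Our main result is that once the capacities are slightly perturbed, *no topology with short routes is hard*.

**Our Results.** We use smoothed analysis [18]. An adversary chooses the routes and nominal capacities, and each capacity is then multiplied by an independent random factor. The target is the max-min fair vector of the resulting network. The following is a simplified form of Theorem 4.1.

**Theorem 1.1 (Main Result).** *Suppose that every route has at most $L$ links and that $c_i=b_ie^{\sigma\zeta_i}$. Here $b_i\in[1,U]$ is arbitrary, $\sigma\in(0,1]$, and the $\zeta_i$ are independent standard exponential variables. With probability at least $1-1/(2m)$, every execution of the stateless algorithm* LevelSolver *satisfies $(1-\varepsilon)z\le x\le(1+\varepsilon)z$ at all times after*
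$$O\big(L^2\sigma^{-1}\ln^3(2mnU)+\ln(1/\varepsilon)\big)$$
*rounds.*

To our knowledge, this is the first poly-logarithmic bound for reaching the max-min fair rates that allows arbitrary routes of bounded length and arbitrarily many agents per link. The algorithm has no parameters and does not know $\sigma$.

We complement the theorem as follows.

- Every distributed algorithm needs $\tilde\Omega(L/\sigma)$ rounds, so the dependence on $\sigma$ is optimal up to logarithmic factors. Without noise, $\Omega(n)$ rounds are needed even for $L=4$ (Theorem 4.2).
- Without noise, approximating one coordinate of $z$ within a factor $n^{1/2-\eta}$ is P-hard for every fixed $\eta>0$. A factor $\sqrt n$ is trivial (Theorem 4.3).
- For bounded weights and coefficients, the least $\alpha$ that guarantees a coordinate-wise constant-factor approximation of $z$ is $2^{\Theta(n)}$ (Theorem 4.9 and Lemma 4.10).
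- For every fixed $\alpha>0$, approximating the individual $\alpha$-fair rates takes polynomially many rounds (Lemma 4.11).

**Dependency Chains.** The vector $z$ is produced by raising all rates together and freezing the agents of each link when it fills up. The level at which a link fills depends on the links that filled earlier. Existing analyses charge a constant number of rounds to each step of the longest chain of such dependencies.

Noise does not shorten these chains. If there is one agent for each pair of links, then any distinct capacities give a chain of $m-1$ links. We therefore weight each chain by the error it can transmit, and prove that the total weight of long chains is small.

**Near-Ties.** The update rule is discontinuous. When two links almost fill at the same level, a small error can make each of them treat the other as the bottleneck. A chain then acquires a factor inversely proportional to the slack of the second link. One link may contribute many such factors, and their higher moments are too large to use.

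The main step of the proof is a deterministic inequality (Lemma 4.6) showing that repeated factors telescope. What remains is a ratio that is cancelled by the probability density of that link filling up.

| Paper | Guarantee | Rounds |
|---|---|---|
| [7, 14, 17] | exact max-min fair rates | up to linear in $\min\{m,n\}$ |
| [3] | relaxed fairness condition | logarithmic |
| [9, 15] | $\alpha$-fair objective value, fixed $\alpha$ | $\mathrm{polylog}\cdot\mathrm{poly}(1/\varepsilon)$ |
| this work, smoothed | every max-min fair rate within $1\pm\varepsilon$ | $\tilde O(L^2/\sigma)+O(\ln(1/\varepsilon))$ |

*Table 1: Convergence guarantees for distributed fair allocation.*

**Relationship to Previous Work.** The update rule is not new. Up to implementation details, it underlies the explicit-rate protocols of Charny, Clark, and Jain [7], Ros and Tsai [17], and Jose et al. [14]. Their bounds are in terms of the number of distinct rates or the depth of the dependencies among bottlenecks.

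Afek, Mansour, and Ostfeld [1] showed that $z$ can be exponentially sensitive to small changes. Our counterexample for $\alpha$-fairness uses this kind of amplification. Awerbuch and Shavitt [3] obtain logarithmic convergence by placing the rates on a geometric scale and relaxing the fairness condition. By Theorem 4.2, no method that fast can always be close to $z$.

Stateless algorithms for packing linear programs were given by Awerbuch and Khandekar [2]. The dependence on $\varepsilon$ in [2, 15] has since been improved [8, 9, 10], with guarantees on the objective value. The claimed reduction from max-min fairness to moderate $\alpha$ is also cited in [9].

The closest analogue of our main result concerns the greedy maximal independent set. That problem is P-complete [12], yet it has poly-logarithmic dependency depth under a random order [6, 11]. We borrow from these works the idea of exposing the randomness in the order of the sequential algorithm. Their conclusion, small depth, is false in our setting.

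**Organization of the Paper.** Section 2 fixes the notation and the models. Section 3 states the algorithm. Section 4 contains the convergence proof, the lower bounds, and the results on $\alpha$-fairness. Section 5 lists open questions.

## 2 Preliminaries

**Max-Min Fair Packing.** Agent $j$ has a route $R_j\subseteq\{1,\dots,m\}$ with $1\le|R_j|\le L\le m$. Let $F_i=\{j:i\in R_j\}$, which we assume is nonempty. A vector $x\ge0$ is feasible if $\sum_{j\in F_i}x_j\le c_i$ for all $i$. Integer weights can be modeled by repeating agents.

We use the following standard characterization. It also holds for general packing constraints $Ax\le\mathbf 1$ with $A\geq 0$.

**Fact 2.1** ([4])**.** *A feasible vector is max-min fair if and only if every agent takes part in a tight constraint in which no agent has a larger rate.*

**Water-Filling.** Raise a level $\lambda$ from zero, and keep every unfrozen agent at rate $\lambda$. When the load of a link $a$ first reaches $c_a$, the link *saturates* and its unfrozen agents are frozen. We write $\lambda_a$ for this level. Some links never saturate. By Fact 2.1, the process ends at $z$. Define
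$$S_i(\lambda)=\sum_{j\in F_i}\min\{\lambda,z_j\},\qquad k_i(\lambda)=|\{j\in F_i:z_j\ge\lambda\}|,\qquad \beta_i(\lambda)=\frac{S_i(\lambda)}{\lambda k_i(\lambda)}.$$
The load $S_i$ is concave with left derivative $k_i$. We use $\beta_i$ only where $k_i\ge1$, and there $\beta_i\ge1$.

The *history below* $\lambda$ lists the links that saturate at levels less than $\lambda$, together with those levels. It determines $\min\{z_j,\lambda\}$ for every $j$, and hence $S_i$ and $k_i$ on $[0,\lambda]$. The *history through* $\lambda$ also includes any saturation at $\lambda$.

**Smoothed Capacities.**

**Definition 2.2.** *Let $\sigma\in(0,1]$. The capacities are $\sigma$-smooth if they are independent and positive, and their densities satisfy*
$$f_i(s)\le\frac{\Pr[c_i>s]}{\sigma s}\qquad\text{for all }s>0.$$

Equivalently, $\ln c_i$ has hazard rate at most $1/\sigma$. This covers exponential, Laplace, and logistic noise of scale $\sigma$ added to $\ln c_i$.

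Gaussian noise of standard deviation $\sigma_0\le1$ is covered with $\sigma=\sigma_0/(1+\sqrt{2\ln(m/p)})$, at an additional failure probability $p$. To see this, make the hazard rate constant beyond $\sqrt{2\ln(m/p)}$ standard deviations.

**$\alpha$-Fair Packing.** In Section 4.4 we use the normalized problem of [15]. Its constraints are $Ax\le\mathbf 1$, the nonzero entries of $A$ lie in $[1,A_{\max}]$, and the weights $w_j>0$ have maximum ratio $R_w$. By the KKT conditions, a feasible $x^*>0$ is $\alpha$-fair if and only if some $y\ge0$, supported on tight constraints, satisfies
$$w_j(x_j^*)^{-\alpha}=\sum_iA_{ij}y_i\qquad\text{for all }j.\tag{KKT}$$

**Model of Distributed Computation.** In a round, each agent sends one number to each of its links and receives one number back. This asks more of a link than the model of [15], where it only reports its slack. Our lower bounds allow unbounded messages and local computation, so they apply to both models.

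In an asynchronous execution, links update at arbitrary times and may use outdated values. Round $0$ ends at the start. Round $r$ ends once every value held from then on was computed from values held at or after the end of round $r-1$.

## 3 Algorithm

Each link advertises a level $\ell_i\in[0,\infty]$. The initial levels are arbitrary.

> **LevelSolver.** Repeat forever:
>
> 1. Agent $j$ sets $x_j=\min_{i\in R_j}\ell_i$. It reports $\mu_{ji}=\min_{i'\in R_j\setminus\{i\}}\ell_{i'}$ to each $i\in R_j$.
> 2. Link $i$ sets $\ell_i=\min\{\lambda\ge0:\sum_{j\in F_i}\min\{\lambda,\mu_{ji}\}\ge c_i\}$.
>
> The minimum of an empty set is $\infty$.

The algorithm is stateless: every value is recomputed from the latest received values, with no clock, phase counter, or step size.

Let $\Psi$ be the map on levels given by one synchronous round, and define
$$\overline\ell^{\,0}=(\infty,\dots,\infty),\qquad \underline\ell^{\,t}=\Psi(\overline\ell^{\,t}),\qquad \overline\ell^{\,t+1}=\Psi(\underline\ell^{\,t}).$$
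A standard monotonicity argument (cf. [5]) reduces all executions to this one sequence.

**Lemma 3.1.** *In every execution, $\ell\le\overline\ell^{\,t}$ from the end of round $2t$ on, and $\ell\ge\underline\ell^{\,t}$ from the end of round $2t+1$ on.*

*Proof.* Reports are non-decreasing in the levels, and a link's output is non-increasing in each report. The claim follows by induction on rounds, starting from $\ell\le\overline\ell^{\,0}$. ∎

## 4 Convergence Analysis

**Main Results.** The first theorem is the upper bound. The other two show why its assumptions are needed.

**Theorem 4.1.** *Let the capacities be $\sigma$-smooth, let $U\ge1$, and let $\varepsilon,p\in(0,1)$. With probability at least $1-p-\Pr[c\notin[1,U]^m]$, every execution of* LevelSolver *satisfies $(1-\varepsilon)z\le x\le(1+\varepsilon)z$ at all times after*
$$O\Big(\frac{L^2}{\sigma}\ln(2n)\,\ln\frac{2m}{p}\,\ln(2nU)+\ln\frac1\varepsilon\Big)$$
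*rounds.*

Theorem 1.1 follows by taking $p=1/(4m)$ and replacing $U$ with $4m^2U$.

**Theorem 4.2.** *Consider distributed algorithms that, with probability at least $2/3$, output every $z_j$ within a factor $1\pm0.04$.*

1. *They need $\Omega(n)$ rounds in the worst case, even with $L=4$, at most three agents per link, and capacities in $[1,21]$.*
2. *For $L\ge4$, they need $\Omega\big((L/\sigma)/\ln(L/\sigma)\big)$ rounds on some $\sigma$-smooth instances of size polynomial in $L/\sigma$.*

**Theorem 4.3.** *For every fixed $\eta\in(0,1/2)$, approximating a given coordinate of $z$ within a factor $n^{1/2-\eta}$ is P-hard under log-space reductions. This holds with $L=4$ and integer capacities of size $O(n)$.*

### 4.1 Proof of Theorem 4.1

We first bound the error by a sum over chains of saturating links. We then remove repeated near-ties from this sum. Finally, we take expectations one step of the chain at a time. Throughout this subsection,
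$$H=1+\ln n,\quad M=L^2H,\quad \Lambda=\ln(2nU),\quad K=1+\ln\frac{2m^2}{p},\quad \gamma=\frac{\sigma}{KM}.$$

Fix all capacities except $c_a$. Until $a$ saturates, water-filling coincides with the process in which constraint $a$ is deleted. Hence $a$ saturates simultaneously with another link for only finitely many values of $c_a$. We may therefore assume that all saturation levels are distinct.

**Propagation of Errors.** For a saturating link $a$, let $B_a\ne\emptyset$ be the set of agents it freezes. These sets partition the agents. Every $j\in F_a$ has $z_j\le\lambda_a$, and $\sum_{j\in F_a}z_j=c_a$.

The *margin* of an agent $j\in B_a$ is
$$g_j=\min_{i\in R_j\setminus\{a\}}\frac{c_i-S_i(z_j)}{k_i(z_j)}\in(0,\infty].$$
If it is finite, we fix a minimizing link and call it the *runner-up* of $j$.

The influence of a saturating link $a$ on an agent $j$ is
$$q(j,a)=\mathbf 1\{z_j>\lambda_a\}\,\frac1{|B_a|}\sum_{i\in R_j}\frac{|B_a\cap F_i|}{k_i(z_j)}\ \le\ L .$$
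The agent with the $r$-th largest rate on link $i$ has $k_i(z_j)\ge r$, so $\sum_{j\in F_i}1/k_i(z_j)\le H$. Also $\sum_i|B_a\cap F_i|\le L|B_a|$. Therefore
$$\sum_jq(j,a)\le LH,\qquad\qquad \sum_{i}\sum_{j\in F_i}q(j,a)\le M.\tag{1}$$

We track two errors for each saturating link. The number $d_a^t$ bounds its overestimate, unless $u_a^t\ge1$, in which case we assume nothing about its level. Start with $d_a^0=0$ and $u_a^0=1$, and define
$$E_a^t(\lambda)=|B_a|\big(d_a^t+u_a^t(\lambda-\lambda_a)\big)\qquad(\lambda\ge\lambda_a),$$
$$\delta_j^t=\sum_{a:\lambda_a<z_j}q(j,a)E_a^t(z_j),\qquad v_j^t=\sum_{a:\lambda_a<z_j}q(j,a)|B_a|u_a^t,$$
$$d_a^{t+1}=\frac2{|B_a|}\sum_{j\in F_a}\delta_j^t,\qquad u_a^{t+1}=\frac2{|B_a|}\sum_{j\in B_a}\Big(v_j^t+\frac{\delta_j^t+2d_a^{t+1}}{g_j}\Big).\tag{2}$$

**Lemma 4.4.** *For every $t\ge0$:*

1. *if $u_a^t<1$, then $\overline\ell_a^{\,t}\le\lambda_a+d_a^t$;*
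2. *$\underline\ell_i^{\,t}\ge z_j-\delta_j^t$ for all $j$ and all $i\in R_j$.*

*Proof.* Part 1 is vacuous for $t=0$. We assume it for $t$, and prove part 2 for $t$ and part 1 for $t+1$. Whether or not $u_a^t<1$, we have
$$\min\{\lambda,\overline\ell_a^{\,t}\}\le\lambda_a+E_a^t(\lambda)/|B_a|\qquad(\lambda\ge\lambda_a).\tag{3}$$

Fix $j$ and $i\in R_j$. Let $\hat S_i(\lambda)=\sum_{j'\in F_i}\min\{\lambda,\mu_{j'i}\}$, where the reports are computed from $\overline\ell^{\,t}$. Let $\theta\ge-z_j$ and $\theta_+=\max\{\theta,0\}$.

An agent $j'\in F_i$ with $z_{j'}<z_j$ lies in some $B_a$ with $a\ne i$, because link $i$ carries the larger rate $z_j$. Its report is therefore at most $\overline\ell_a^{\,t}$, and we apply (3) at $\lambda=z_j+\theta_+$. Each of the other $k_i(z_j)$ agents contributes at most $z_j+\theta$ to $\hat S_i(z_j+\theta)$. Since $|B_a\cap F_i|/|B_a|\le k_i(z_j)q(j,a)$ whenever $\lambda_a<z_j$, we obtain
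$$\hat S_i(z_j+\theta)\le S_i(z_j)+k_i(z_j)\big(\theta+\delta_j^t+v_j^t\theta_+\big).\tag{4}$$
For $\theta<-\delta_j^t$, the right side is less than $S_i(z_j)\le c_i$. This proves part 2.

Now suppose $u_a^{t+1}<1$, and write $d=d_a^{t+1}$. For at least half of the agents $j\in B_a$, the summand in (2) is less than $1$. Such an agent has $v_j^t<1$ and $\delta_j^t+2d<g_j$. Applying (4) with $\theta=d$ gives $\hat S_i(z_j+d)<c_i$, and hence $\underline\ell_i^{\,t}\ge z_j+d$, for every $i\in R_j\setminus\{a\}$.

Consider the reports to $a$ computed from $\underline\ell^{\,t}$. These agents report at least $\lambda_a+d$. By part 2, every $j\in F_a$ reports at least $z_j-\delta_j^t$. Thus
$$\sum_{j\in F_a}\min\{\lambda_a+d,\mu_{ja}\}\ge\sum_{j\in F_a}(z_j-\delta_j^t)+\frac{|B_a|}2d=c_a,$$
and so $\overline\ell_a^{\,t+1}\le\lambda_a+d$. ∎

For $j'\in B_a$, put
$$\pi(j'\mid a,j)=\frac15\mathbf 1\{j'=j\}+\frac4{5|B_a|}.$$
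These numbers sum to at most $1$ over $j'\in B_a$.

**Lemma 4.5.** *For $\lambda\ge\lambda_a$,*
$$E_a^{t+1}(\lambda)\le10\sum_{a':\lambda_{a'}<\lambda_a}\ \sum_{j\in F_a}q(j,a')\Big[E_{a'}^t(\lambda)+E_{a'}^t(\lambda_a)\sum_{j'\in B_a}\pi(j'\mid a,j)\frac{\lambda-\lambda_a}{g_{j'}}\Big].$$

*Proof.* Substituting (2) into the definition of $E_a^{t+1}$ gives
$$E_a^{t+1}(\lambda)\le\sum_{j\in F_a}\Big[2\big(\delta_j^t+v_j^t(\lambda-\lambda_a)\big)+10\,\delta_j^t\sum_{j'\in B_a}\pi(j'\mid a,j)\frac{\lambda-\lambda_a}{g_{j'}}\Big].$$
Each $E_{a'}^t$ is affine and non-decreasing, and $z_j\le\lambda_a$. Hence $\delta_j^t\le\sum_{a'}q(j,a')E_{a'}^t(\lambda_a)$ and $\delta_j^t+v_j^t(\lambda-\lambda_a)\le\sum_{a'}q(j,a')E_{a'}^t(\lambda)$. ∎

**Chains.** If $a$ saturates while $i$ is still unsaturated, let
$$Y_{ia}=\frac{S_i(\lambda_a)}{c_i-S_i(\lambda_a)},$$
and otherwise let $Y_{ia}=0$. Put $Y_{\max}=2m^2/(\sigma p)$. Let $\mathcal G$ be the event that $c\in[1,U]^m$ and all $Y_{ia}\le Y_{\max}$. On $\mathcal G$, all saturation levels lie in $[1/n,U]$.

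Our measure of total error is $Z_T=\sum_aE_a^T(2U)$. Applying Lemma 4.5 $T$ times bounds it by a sum over *chains*. A chain consists of:

- saturating links $a_0,\dots,a_T$ whose levels, written $\lambda_0<\dots<\lambda_T$, are increasing;
- agents $j_s\in F_{a_s}$ for $1\le s\le T$;
- a set $I\subseteq\{1,\dots,T\}$ of steps at which the second term in the bracket is chosen;
- agents $j_s'\in B_{a_s}$ of finite margin, for $s\in I$.

For $s\in I$, let $i_s$ be the runner-up of $j'_s$, and let $\pi_s=\pi(j'_s\mid a_s,j_s)$. Let $s^+$ be the next element of $I\cup\{T+1\}$ after $s$, and put $\lambda_{T+1}=2U$.

A step outside $I$ leaves the argument of $E$ unchanged, and a step $s\in I$ resets it to $\lambda_s$. Since $E^0_a(\lambda)\le2nU$ for $\lambda\le 2U$, on $\mathcal G$ we get
$$Z_T\le e^{\Lambda}\,10^T\sum_{\text{chains}}\ \prod_{s=1}^Tq(j_s,a_{s-1})\prod_{s\in I}\pi_s\frac{\lambda_{s^+}-\lambda_s}{g_{j'_s}}.\tag{5}$$

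We give each step one of four types.

- A step $s\in I$ is *repeated* if there is a step $s'\ge s^+$ with $a_{s'}=i_s$, or with $s'\in I$ and $i_{s'}=i_s$. Otherwise it is *final*.
- A step $s\notin I$ is *forced* if $a_s=i_r$, where $r$ is the last element of $I$ before $s$. Otherwise it is *ordinary*.

If $s$ is forced, then the corresponding step $r$ is final, because $i_r$ saturates below $\lambda_{r^+}$. Each $r$ accounts for at most one forced step. Call a sequence of types *admissible* if every forced step has an earlier final step and there are at most as many forced steps as final ones. Every chain has an admissible type sequence.

Let $X_s=\{i_r:r<s,\ r\text{ final}\}$. The definitions imply the following properties.

- **(C1)** If $s$ is not forced, then $a_s\notin X_s$.
- **(C2)** If $s$ is forced, then $a_s=i_r$ for the last final step $r<s$.
- **(C3)** If $s$ is final, then $i_s\in R_{j'_s}\setminus(X_s\cup\{a_s\})$.

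For an admissible type sequence $\tau$, define
$$W_\tau=\sum\ \prod_{s=1}^Tq(j_s,a_{s-1})\prod_{s\text{ not forced}}\beta_{a_s}(\lambda_s)\prod_{s\text{ final}}\pi_s\,\gamma\min\{Y_{i_sa_s},Y_{\max}\}.\tag{6}$$
The sum ranges over saturating links $a_0,\dots,a_T$ with increasing levels in $[1/n,U]$, over agents $j_s\in F_{a_s}$, and, for final steps only, over $j'_s\in B_{a_s}$ and links $i_s$. These choices must satisfy (C1)–(C3). In (6), $i_s$ is no longer required to be a runner-up.

**Lemma 4.6.** *On $\mathcal G$, we have $Z_T\le e^{3\Lambda/\gamma}\,10^T\sum_\tau W_\tau$.*

*Proof.* Fix a chain. For $s\in I$, write $i=i_s$ and $\rho_s=(\lambda_{s^+}-\lambda_s)/g_{j'_s}$. By the definition of the margin,
$$\beta_i(\lambda_s)\,\rho_s=\frac{S_i(\lambda_s)}{\lambda_s}\cdot\frac{\lambda_{s^+}-\lambda_s}{c_i-S_i(\lambda_s)}.\tag{7}$$

Suppose that $s$ is repeated, and let $s'$ be the first step that witnesses this. Then $k_i(\lambda_{s'})\ge1$, and by concavity
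$$c_i-S_i(\lambda_s)\ge S_i(\lambda_{s'})-S_i(\lambda_s)\ge k_i(\lambda_{s'})(\lambda_{s'}-\lambda_s).$$
We also have $S_i(\lambda_s)\le S_i(\lambda_{s'})$ and $\lambda_{s'}\ge\lambda_{s^+}$. So (7) gives
$$\beta_i(\lambda_s)\,\rho_s\le\beta_i(\lambda_{s'})\frac{\lambda_{s'}}{\lambda_{s'}-\lambda_s}\cdot\frac{\lambda_{s^+}-\lambda_s}{\lambda_s}\le\beta_i(\lambda_{s'})\frac{\lambda_{s^+}}{\lambda_s}.\tag{8}$$

Suppose instead that $s$ is final. For $y\ge1$ we have $1-1/y\le\ln y\le\gamma y^{1/\gamma}$. So (7) gives
$$\beta_i(\lambda_s)\,\rho_s=\frac{\lambda_{s^+}}{\lambda_s}\Big(1-\frac{\lambda_s}{\lambda_{s^+}}\Big)Y_{ia_s}\le\Big(\frac{\lambda_{s^+}}{\lambda_s}\Big)^{1+1/\gamma}\gamma Y_{ia_s}.\tag{9}$$

Now fix a link $i$, and let $s_1<\dots<s_h$ be the steps of $I$ whose runner-up is $i$. Link $i$ is unsaturated at level $\lambda_{s_h}$. Hence each of these steps, except possibly the last, is repeated, and its first witness is the next step in the list.

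Multiply the corresponding inequalities. The intermediate values of $\beta_i$ cancel, and $\beta_i(\lambda_{s_1})\ge1$ can be dropped from the left side. If $s_h$ is final, no factor $\beta_i$ remains. Otherwise one factor $\beta_{a_{s'}}(\lambda_{s'})$ remains, where $a_{s'}=i$ and $s'\ge s_h^+$. This step $s'$ is not forced, since that would require an element of $I$ after $s_h$ with runner-up $i$.

Finally, multiply over all links $i$. Using $\beta\ge1$ and $\prod_{s\in I}\lambda_{s^+}/\lambda_s\le e^\Lambda$, we find
$$\prod_{s\in I}\rho_s\le e^{(1+1/\gamma)\Lambda}\prod_{s\text{ not forced}}\beta_{a_s}(\lambda_s)\prod_{s\text{ final}}\gamma Y_{i_sa_s}.$$
Insert this into (5) and group the chains by type sequence. At a repeated step, the bound depends on $j'_s$ only through $\pi_s$, which sums to at most $1$. Since $\gamma\le1$, the lemma follows. ∎

**Expected Weight of Chains.** The noise assumption enters through the next lemma.

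**Lemma 4.7.**

1. *Let $G(\lambda)\ge0$ be determined by the history below $\lambda$ and the capacities other than $c_a$. Then*
$$\mathbb E\big[\mathbf 1\{a\text{ saturates}\}\,\beta_a(\lambda_a)G(\lambda_a)\big]\le\mathbb E\int_0^\infty G(\lambda)\frac{d\lambda}{\sigma\lambda}.$$
2. *Let $i\ne a$. Let $G\ge0$ vanish unless $a$ saturates, and be determined by the history through $\lambda_a$ and the capacities other than $c_i$. Then, for $y>0$,*
$$\mathbb E[G\,\mathbf 1\{Y_{ia}>y\}]\le\frac{\mathbb E[G]}{\sigma y},\qquad\qquad\mathbb E[G\min\{Y_{ia},Y_{\max}\}]\le\frac K\sigma\,\mathbb E[G].$$

*Proof.* For part 1, condition on all capacities except $c_a$. Let a superscript $\circ$ refer to the process with constraint $a$ deleted. Link $a$ saturates when $S_a^\circ$ first reaches $c_a$. Up to and including that level, $G=G^\circ$ and $\beta_a=\beta_a^\circ$. Substituting $c_a=S_a^\circ(\lambda)$, the left side equals
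$$\int_{\{k_a^\circ\ge1\}}G^\circ(\lambda)\,\frac{S_a^\circ(\lambda)}{\lambda}\,f_a(S_a^\circ(\lambda))\,d\lambda\le\int_0^\infty G^\circ(\lambda)\Pr[c_a>S_a^\circ(\lambda)]\frac{d\lambda}{\sigma\lambda}.$$
On the event $c_a>S_a^\circ(\lambda)$ we have $G(\lambda)=G^\circ(\lambda)$. This proves part 1.

For part 2, condition on all capacities except $c_i$, and delete constraint $i$. If $a$ does not saturate in that process, then $Y_{ia}=0$. Otherwise, let $S$ be the load of $i$ when $a$ saturates there. Then $Y_{ia}>0$ exactly when $c_i>S$, and $G$ is constant on this event. Moreover,
$$\Pr[Y_{ia}>y\mid c_i>S]=\Pr[c_i<S(1+1/y)\mid c_i>S]\le\int_S^{S(1+1/y)}\frac{ds}{\sigma s}\le\frac1{\sigma y}.$$
This gives the first bound. The second follows from $\int_0^{Y_{\max}}\min\{1,1/(\sigma y)\}\,dy=K/\sigma$. ∎

**Lemma 4.8.** *If an admissible $\tau$ has $r$ steps that are not forced, then $\mathbb E[W_\tau]\le m\,(M\Lambda/\sigma)^r/r!$.*

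*Proof.* Define
$$\varphi_h(\lambda)=\frac1{h!}\Big(\frac M\sigma\ln\frac U\lambda\Big)^h\quad\text{for }\lambda\le U,$$
and $\varphi_h(\lambda)=0$ for $\lambda>U$. These functions are non-increasing and satisfy
$$\int_{\lambda'}^\infty M\varphi_h(\lambda)\frac{d\lambda}{\sigma\lambda}=\varphi_{h+1}(\lambda').\tag{10}$$

Regard (6) as a sum over deterministic sequences of indices, in which a sequence has weight zero if it violates a condition. For a prefix ending at step $s$, let $\omega_s$ be the product of its factors. This weight is determined by the history through $\lambda_s$ and the capacities of the links in $X_{s+1}$. For a fixed prefix, $X_{s+1}$ is a deterministic set.

Let $r_s$ be the number of steps after $s$ that are not forced, and set
$$\Phi_s=\mathbb E\sum_{\text{prefixes}}\omega_s\,\varphi_{r_s}(\lambda_s).$$
Then $\Phi_T=\mathbb E[W_\tau]$ and $\Phi_0\le m\varphi_r(1/n)$. To compare $\Phi_s$ with $\Phi_{s-1}$, fix a prefix ending at step $s-1$.

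**Case 1: $s$ is ordinary or repeated.** Let $q_\lambda(j,a)$ be $q(j,a)$ with $z_j$ replaced by $\min\{z_j,\lambda\}$. Then $q_\lambda\le q$, and $q_\lambda(j,a)=0$ for $\lambda\le\lambda_a$. For $a\notin X_s$, put
$$G_a(\lambda)=\omega_{s-1}\,\varphi_{r_s}(\lambda)\sum_{j\in F_a}q_\lambda(j,a_{s-1}).$$
This is determined by the history below $\lambda$ and the capacities in $X_s$, so Lemma 4.7(1) applies. Every $j\in F_a$ has $z_j\le\lambda_a$, so the extensions with $a_s=a$ contribute exactly $\beta_a(\lambda_a)G_a(\lambda_a)$. By (1),
$$\sum_aG_a(\lambda)\le M\,\omega_{s-1}\,\varphi_{r_s}(\lambda)\,\mathbf 1\{\lambda>\lambda_{s-1}\}.$$
With (10), this yields $\Phi_s\le\Phi_{s-1}$.

**Case 2: $s$ is final.** Also fix $a_s,j_s,j'_s,i_s$. By (C3), $i_s\notin X_s\cup\{a_s\}$. Thus Lemma 4.7(2) applies, with $G$ the product of all factors other than $\min\{Y_{i_sa_s},Y_{\max}\}$.

There are at most $L$ choices of $i_s$, and $\pi_s$ sums to at most $1$ over $j'_s$. So these two sums contribute a factor of at most $L\gamma K/\sigma=1/(LH)$. The remaining sum is the one in Case 1. Hence $\Phi_s\le\Phi_{s-1}/(LH)$.

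**Case 3: $s$ is forced.** By (C2), the prefix determines $a_s$. The first bound in (1) and the monotonicity of $\varphi_{r_s}$ give $\Phi_s\le LH\,\Phi_{s-1}$.

There are at most as many forced steps as final ones, so $\Phi_T\le\Phi_0$. ∎

**Proof of Theorem 4.1.** There are at most $4^T$ admissible type sequences, and each has $r\ge T/2$. If $T\ge12800\,eM\Lambda/\sigma$, then Lemma 4.8 gives
$$\mathbb E[W_\tau]\le m\Big(\frac{eM\Lambda}{\sigma r}\Big)^r\le m\,80^{-T}.$$
By Lemma 4.6,
$$\mathbb E[Z_T\mathbf 1_{\mathcal G}]\le m\,e^{3\Lambda/\gamma}\,2^{-T}.$$
Markov's inequality now gives a value $T=O(KM\Lambda/\sigma+\ln(1/\varepsilon))$ for which
$$\Pr\big[\mathcal G\text{ and }Z_T>\varepsilon/(nL)\big]\le p/2.$$
By Lemma 4.7(2) and a union bound, some $Y_{ia}$ exceeds $Y_{\max}$ with probability at most $p/2$.

Suppose that $\mathcal G$ holds and $Z_T\le\varepsilon/(nL)$. Since $2U-\lambda_a\ge1$, we have $u_a^T\le Z_T<1$ and $d_a^T\le Z_T$ for every saturating link $a$. Also $\delta_j^T\le LZ_T$ for every $j$. Lemmas 3.1 and 4.4 show that $|x_j-z_j|\le\varepsilon/n\le\varepsilon z_j$ from the end of round $2T+1$ on, in every execution. ∎

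A synchronous round needs only sorting and prefix sums. For poly-logarithmic $L$ and $1/\sigma$, the theorem therefore also gives a parallel algorithm with poly-logarithmic depth and nearly linear work, counting arithmetic operations.

### 4.2 Proof of Theorem 4.2

We build a network that carries a bit $b\in\{0,1\}$ over $N$ stages and tolerates small noise. For $0\le k\le N$, let
$$\delta_k=\max\{1/N,(2/3)^{N-k}\},\qquad\lambda_0=1,\qquad\lambda_k=\lambda_{k-1}+2\delta_{k-1}.$$
Then $\delta_k\le\frac32\delta_{k-1}$, $\delta_N=1$, and $\lambda_N\le7$. Each stage has two agents.

- Each agent of stage $0$ has a private link of capacity $\lambda_0+b\delta_0$.
- Each agent of stage $k\ge1$ has a private link of capacity $\lambda_k+\delta_k$. It also has a *gate link*, shared with both agents of stage $k-1$, of capacity $\lambda_k+2(\lambda_{k-1}+\delta_{k-1})$.

Allow every capacity to be increased by an arbitrary amount of at most $\nu=1/(20N)$. Stage by stage, give each agent the largest rate that its private link and its own gate link allow.

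Call stage $k$ *high* if both rates are within $\nu$ of $\lambda_k+\delta_k$, and *low* if both are within $3\nu$ of $\lambda_k$. Stage $0$ is high if $b=1$ and low if $b=0$. Later stages alternate:

- After a high stage, each gate leaves $\lambda_k\pm3\nu$, so stage $k$ is low.
- After a low stage, each gate leaves at least $\lambda_k+2\delta_{k-1}-6\nu\ge\lambda_k+\delta_k+\nu$. The private link is then binding, so stage $k$ is high.

The rates increase from stage to stage, because $4\nu<\delta_{k-1}$. By Fact 2.1, they are max-min fair.

The two values of $b$ give rates at stage $N$ whose ratio is at least $7.95/7.15>1.04/0.96$. In fewer than $N$ rounds, an agent of stage $N$ has the same view in both cases. This proves part 1, with $n=2N+2$.

For part 2, replace each link by $h=\lfloor L/4\rfloor$ copies with the same agents. Multiply each copy's capacity by an independent factor $e^{\sigma\zeta}$, where $\zeta$ is standard exponential. Only the smallest copy matters, and its factor is distributed as $e^{\sigma\zeta/h}$.

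There are at most $6N$ original links. With probability at least $0.9$, all these minimal factors are at most $\exp(\sigma\ln(60N)/h)$. If $N\ln(60N)\le h/(840\sigma)$, then no effective capacity has grown by more than $\nu$.

Use the same noise and the same random choices of the algorithm for both values of $b$. For an algorithm with fewer than $N$ rounds, the two success probabilities then sum to at most $1.1$. Taking the largest permitted $N$ proves part 2. ∎

### 4.3 Proof of Theorem 4.3

Evaluating a circuit of two-input NAND gates with fan-out at most two is P-complete [12]. We may assume that the two inputs of each gate are distinct, by replacing a duplicate with a new constant $1$.

Number the nodes $1,\dots,N$ in topological order, with the output last. Let $v_g\in\{0,1\}$ be the value of node $g$, and create one agent per node.

- An input $g$ has a private link of capacity $2g+v_g$.
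- A gate $g$ with inputs $g',g''$ has a private link of capacity $2g+1$. It also has a link of capacity $2(g+g'+g'')+2$, shared with $g'$ and $g''$.

For a gate, $v_g=\min\{1,2-v_{g'}-v_{g''}\}$. Hence the rates $2g+v_g$ satisfy Fact 2.1.

Take $N^r$ copies of this network. Add a link of capacity $(N^r+1)(2N+1)$ that contains all the output agents and one new agent. By Fact 2.1, the old rates do not change. The new agent receives $2N+1$ if the output is $1$, and $2N+1+N^r$ otherwise.

There are $n=N^{r+1}+1$ agents. For a large enough constant $r$, the ratio of the two outcomes exceeds $n^{1-2\eta}$, which proves the theorem. ∎

For comparison, Fact 2.1 shows that $z_j$ always lies between $\frac1n\min_{i\in R_j}c_i$ and $\min_{i\in R_j}c_i$. This gives a $\sqrt n$-approximation immediately.

### 4.4 Structural Properties of $\alpha$-Fair Allocations

**Approach to Max-Min Fairness.** The last lemma of Section 4 in the full version of [15] asserts that $(1-\varepsilon)z\le x^*\le(1+\varepsilon)z$ whenever $\alpha\ge\varepsilon^{-1}\ln(R_wnA_{\max})$. Its proof examines one exchange of capacity at a time, starting from $z$. But an exchange also frees capacity for later agents, and this effect can double at every step. The convergence theorems of [15] do not rely on that lemma.

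**Theorem 4.9.** *For every $\alpha\ge10$ and integer $h\ge1$, there is a network with unit weights, $L=4$, capacities in $[2,4h+3]$, and $n\le h(2\log_2\alpha+2)+1$, in which some agent has $\alpha$-fair rate $3$ and max-min fair rate at least $3+h/30$.*

*Proof.* Let $N$ be the largest odd integer with $5\cdot2^N\le\alpha$, so that $2^N>\alpha/20$.

A *ladder* has stages $0,\dots,N$ with two agents each. Each agent of stage $k\ge1$ has a gate link shared with both agents of stage $k-1$. Each agent of stage $0$ has two *seed links*. Each seed link contains one further *side agent*, which uses no other link. The network consists of $h$ ladders and one last link, which contains all agents of stage $N$ and one new agent.

We choose the $\alpha$-fair rates and multipliers first, and then set the capacities to make every link tight. Give stage $k$ the rate
$$x_k=1+5(2^k-1)/\alpha\le2.$$
Give the new agent rate $3$, and give the last link the multiplier $3^{-\alpha}$. The gate multipliers are
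$$y_N=x_N^{-\alpha}-3^{-\alpha},\qquad y_k=x_k^{-\alpha}-2y_{k+1}\quad(1\le k<N).$$
Bernoulli's inequality gives $(x_{k+1}/x_k)^\alpha\ge7/2$. By backward induction, $0\le y_k\le x_k^{-\alpha}$. In particular, $y_1\le1/6$.

Give each seed link the multiplier $y_0=\frac12-y_1\in[\frac13,\frac12]$. Give each side agent the rate $y_0^{-1/\alpha}$, and write this rate as $1+2s$. Then $\frac1{3\alpha}\le s\le\frac1\alpha$. Condition (KKT) holds for every agent, so these rates are $\alpha$-fair.

For the same capacities, give the side agents rate $1+s$ and give stage $k$ the rate
$$z_k=x_k+(-2)^ks.$$
Give the new agent rate $3+2h\,2^Ns\ge3+h/30$. Every link is still tight, since $N$ is odd. Moreover,
$$z_k-z_{k-1}\ge2^{k-1}(5/\alpha-3s)>0.$$
Thus every agent has a largest rate on its own seed, gate, or last link. By Fact 2.1, this vector is max-min fair. ∎

For example, $h=1$ and $\alpha=1000$ give $21$ agents and $A_{\max}\le3.5$ after normalization. With $\varepsilon=0.01$, the threshold asserted in [15] is below $430$, yet $3<0.99\,(3+1/30)$.

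Taking $h$ to be a large constant gives any constant-factor error with $n=O(\log\alpha)$ and $A_{\max}=O(1)$. So $\alpha=2^{\Omega(n)}$ is necessary. An exponential value is also sufficient.

**Lemma 4.10.** *Let $\varepsilon\in(0,1)$. For every normalized packing problem, if*
$$\alpha\ge2\varepsilon^{-1}n(1+A_{\max})^{2n}\ln(2R_wnA_{\max}),$$
*then $(1-\varepsilon)z\le x^*\le(1+\varepsilon)z$.*

*Proof.* Let $\eta=\ln(2R_wnA_{\max})/\alpha\le1$. By Carathéodory's theorem for cones, (KKT) has a solution $y$ with at most $n$ nonzero entries. So each agent $j$ lies in a tight constraint $i$ with $A_{ij}y_i\ge w_j(x_j^*)^{-\alpha}/n$. Every agent $k$ in this constraint has $w_k(x_k^*)^{-\alpha}\ge y_i$, and hence
$$x_k^*\le e^\eta x_j^*\le(1+2\eta)x_j^*.$$

Put $e_j^-=(1-x_j^*/z_j)_+$ and $e_j^+=(x_j^*/z_j-1)_+$. Suppose that $x_j^*<z_j$. Since constraint $i$ is tight at $x^*$ and $z$ is feasible,
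$$z_j-x_j^*\le\sum_kA_{ik}(x_k^*-z_k)_+.$$
An agent $k$ in this constraint with $z_k\ge z_j$ has $x_k^*-z_k\le2\eta z_j$. Therefore
$$e_j^-\le A_{\max}\Big(2n\eta+\sum_{k:z_k<z_j}e_k^+\Big).$$
Similarly, feasibility of $x^*$ in the constraint that Fact 2.1 provides for $j$ gives
$$e_j^+\le A_{\max}\sum_{k:z_k\le z_j}e_k^-.$$

List these $2n$ quantities by increasing $z_j$, placing the $e^-$ terms first among equal rates. Each is at most $A_{\max}$ times the sum of $2n\eta$ and its predecessors. By induction, each is at most $2n\eta(1+A_{\max})^{2n}\le\varepsilon$. ∎

**Individual Rates for Fixed $\alpha$.** Finally, the objective-value guarantee of [15] cannot be turned into a guarantee for each agent.

**Lemma 4.11.** *Fix $\alpha>0$. Computing all $\alpha$-fair rates within a factor $1\pm1/4$ requires $\Omega_\alpha(\sqrt n)$ rounds on networks with unit weights and $L=2$. It requires $\Omega(n)$ rounds on packing problems with $R_w,A_{\max}=O_\alpha(n)$.*

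*Proof.* Let $N$ be even. Take $h$ copies of the path
$$x_0\le1+s,\qquad x_{k-1}+x_k\le2\quad(1\le k\le N),$$
where $s\in\{0,2/h\}$. Add a link of capacity $h+4$ that contains the last agent of each copy and one new agent.

Consider the rates $x_k=1+(-1)^ks$, with rate $4-hs\in\{4,2\}$ for the new agent. All links are tight. Condition (KKT) asks for
$$y_{N+1}=(4-hs)^{-\alpha},\qquad y_k=x_k^{-\alpha}-y_{k+1}.$$
Up to an error of $O_\alpha(N/h)$, these multipliers alternate between $y_{N+1}$ and $1-y_{N+1}$. They are all positive when $h=C_\alpha N$ for a large enough integer $C_\alpha$.

The new agent's fair rate is therefore $4$ or $2$, according to a value $s$ that it cannot learn in $N$ rounds. Here $n=O_\alpha(N^2)$, which gives the first bound. For the second, merge the copies into a single path whose agents have weight $h$, and give $x_N$ the coefficient $h$ in the last constraint. ∎

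## 5 Conclusion

Max-min fair rates take linearly many rounds in the worst case, and $\alpha$-fairness with subexponential $\alpha$ does not approximate them. With slightly noisy capacities and short routes, a classical stateless rule finds all of them in poly-logarithmically many rounds.

Three questions remain open. The first is the gap between $L$ and $L^2$ in our bounds. The second is whether Theorem 4.1 extends to arbitrary non-negative constraint matrices: inequality (1) uses the fact that an agent places the same load on each of its links. The third is whether a bounded density, such as uniform noise, suffices in place of a bounded hazard rate.
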